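\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\widehat}
\newcommand{\xs}{x_\star}
\newcommand{\sst}{s_\star}
\newcommand{\OP}{O_{\P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}

\title{Pointwise minimax estimation of the diffusion coefficient\\ from i.i.d.\ S.D.E.\ paths without ellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $N$ independent paths of a scalar diffusion on $[0,1]$, started at the same point, with time step $1/n$. The squared diffusion coefficient $\sigma^2$ and the drift are unknown and lie in H\"older balls on $\R$ of orders $\beta\ge2$ and $\beta-1$. No lower bound is imposed on $\sigma$, which may vanish on an unknown set. We estimate $\sigma$ at a fixed point, other than the starting point, that a path reaches before a fixed time smaller than $1$ with probability bounded from below. For large $N$ and $n$ with $N\le e^n$, we prove that the minimax rate in probability is
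\[
(Nn)^{-\beta/(2\beta+1)}+N^{-1/4}n^{-1}+n^{-\beta/2}.
\]
The last two terms are caused by degeneracy. When $N=n^\nu$, they make the rate polynomially slower than under ellipticity exactly when $\nu>\min\{\beta-\frac12,\frac{4\beta+4}{2\beta-1}\}$. We also find the minimax rate for $\sigma^2$ as a function of an upper bound on $\sigma$ at the point, up to a logarithm in one of its four terms. The estimators do not use this upper bound.
\end{abstract}

\section{Introduction}

Let $X$ solve the stochastic differential equation
\begin{equation}\label{eq:model}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=0,
\end{equation}
where $W$ is a Brownian motion and the functions $b$ and $\sigma\ge0$ are unknown. We observe $N$ independent copies of $X$ at the times $k/n$, $0\le k\le n$, and we want to recover $\sigma$.

For this experiment, Ella-Mintsa~\cite{EM23} builds estimators of $\sigma^2$ whose quadratic risk on a compact interval is at most of order $(Nn)^{-2\beta/(2\beta+1)}+n^{-2}$, under conditions linking $N$ and $n$, and asks for the minimax rate. His theory assumes ellipticity, that is, $\inf\sigma>0$. His simulations also include the coefficient $1-x^2$, which violates this assumption. Two questions follow. Is ellipticity needed? And is an error term that does not decrease with $N$ a defect of the method, or a feature of the problem?

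The two questions are linked. In the simulated model the zeros of $\sigma$ are never reached, but with a constant drift the process runs through one of them. Where $\sigma$ is small, the motion is almost deterministic. All the paths may then be observed at nearly the same places, and further paths need not reveal what lies between these places. We determine the effect of this phenomenon on the pointwise minimax rate.

\paragraph{Related works.}
For one path observed at high frequency, a kernel estimator of $\sigma^2$ was introduced in~\cite{FZ}, and the minimax rate $n^{-\beta/(2\beta+1)}$ is due to Hoffmann~\cite{Ho}. For repeated paths, the work closest to ours is~\cite{EM25}. It proves that $(Nn)^{-\beta/(2\beta+1)}$ is the optimal $L^2$ rate on a compact interval when $N\propto n$, $\beta\ge4$ and $\sigma$ is elliptic. A multidimensional high-frequency problem is treated in~\cite{NN}. For a stationary elliptic diffusion observed with a fixed step, Gobet, Hoffmann and Rei\ss~\cite{GHR} found the smaller exponent $\beta/(2\beta+3)$. Chorowski~\cite{Ch} gave an estimator that is optimal at both high and low frequency, and raised the question of joint asymptotics. Degenerate diffusions have been studied in parametric models where the structure of the degeneracy is known, see for instance~\cite{GY}. We know of no earlier minimax rates that quantify the effect of unknown zeros of $\sigma$.

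Some of our findings have analogues elsewhere. A sampling error that more curves cannot reduce appears for functional data with a common design~\cite{CY}. Rates that improve where the target is small appear in density estimation~\cite{PR}. As for methods, combining several lags to reduce the discretization bias goes back to~\cite{St,FaZ}, and moment conditions built from the generator go back to~\cite{HS}. Our lower bounds use a Malliavin representation of the score, as in~\cite{Go}, and a perturbation that preserves the speed measure, as in~\cite{GHR}.

\paragraph{Main contribution.}
We assume that $\sigma^2$ and $b$ have bounded H\"older norms on $\R$ of orders $\beta\ge2$ and $\beta-1$, and that the point $\xs\neq0$ is reached before time $1-\kappa$ with probability at least $\kappa$. Rates are pointwise and in probability, for large $N$ and $n$ with $N\le e^n$.
\begin{enumerate}
\item We find the exact order of the minimax rate for $\sigma(\xs)$ (Theorem~\ref{thm:sigma}). For $\beta=2$ it is $(Nn)^{-2/5}+n^{-1}$, so a term of order $1/n$ cannot be avoided. For $\beta>7/2$ there is an intermediate phase, with the rate $N^{-1/4}n^{-1}$.
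\item We find the minimax rate for $\sigma^2(\xs)$ under the constraint $\sigma(\xs)\le s$, for every $s\in[1/n,1]$, up to a logarithm in one of four terms (Theorem~\ref{thm:a}). One estimator serves for all $s$.
\item We compare these rates with those under ellipticity, and locate the polynomial growth of $N$ beyond which ellipticity helps (Corollary~\ref{cor:ell}).
\end{enumerate}
Table~\ref{tab} gathers the main cases.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
Class & Target & Minimax rate\\ \hline
No ellipticity & $\sigma(\xs)$ & $(Nn)^{-\beta/(2\beta+1)}+N^{-1/4}n^{-1}+n^{-\beta/2}$\\
$\sigma(\xs)\le1/n$ & $\sigma(\xs)$ & $N^{-1/4}n^{-1}+n^{-\beta/2}$\\
No ellipticity & $\sigma^2(\xs)$ & $(Nn)^{-\beta/(2\beta+1)}+(Nn^2)^{-\beta/(2\beta+3)}+n^{-\beta}$\\
Elliptic, $N\le n^K$ & either & $(Nn)^{-\beta/(2\beta+1)}+(Nn^2)^{-\beta/(2\beta+3)}$
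\end{tabular}
\caption{Pointwise rates under Assumption~\ref{ass}. In the upper bounds, $Nn^2$ is replaced by $Nn^2/\log^4n$. All other terms are exact up to constants.}
\label{tab}
\end{table}

\paragraph{Outline of the paper.}
Section~\ref{sec:frame} gives the assumptions and the estimators. Section~\ref{sec:sigma} treats $\sigma$ and Section~\ref{sec:a} treats $\sigma^2$. Section~\ref{sec:concl} concludes, and all proofs are in Section~\ref{sec:proofs}.

\section{Framework and assumptions}\label{sec:frame}

Write $a=\sigma^2$. For $\gamma>0$, let $\lfloor\gamma\rfloor$ be the greatest integer strictly below $\gamma$. The H\"older norm $\|f\|_{C^\gamma}$ is the maximum of $\|f^{(i)}\|_\infty$, $0\le i\le\lfloor\gamma\rfloor$, and of the $(\gamma-\lfloor\gamma\rfloor)$-H\"older constant of $f^{(\lfloor\gamma\rfloor)}$ on $\R$. We take $\xs=1/2$. A dilation, which changes only the constant $R$ below, reduces any other point $\xs\ne0$ to this one. Fix $\beta\ge2$, $R\ge2$ and $\kappa\in(0,1/4]$.

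\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item $a\ge0$, $\|a\|_{C^\beta}\le R$ and $\|b\|_{C^{\beta-1}}\le R$.
\item The hitting time $T$ of $\xs$ satisfies $\P(T\le1-\kappa)\ge\kappa$.
\end{enumerate}
\end{assumption}

Since $0\le a(x+u)\le a(x)+a'(x)u+Ru^2/2$ for all $u$, we have Glaeser's inequality $|a'|\le\sqrt{2R}\,\sigma$. Hence $\sigma$ is Lipschitz, and \eqref{eq:model} has a unique strong solution. The second condition says only that $\xs$ is visited. The coefficient $\sigma$ may vanish at $\xs$, near $\xs$, or on whole intervals.

\subsection{Definitions and notations}

Let $\Theta$ be the set of pairs $(a,b)$ satisfying Assumption~\ref{ass}, and let $\Theta(s)$ be the subset where $\sigma(\xs)\le s$. Put
\[
\Delta=1/n,\qquad D=\lfloor\beta\rfloor,\qquad \sst=\sigma(\xs)\vee\Delta,\qquad \ell(x)=\Delta+\sigma(x)\sqrt\Delta .
\]
Thus $\ell(x)$ bounds the typical size of one step from $x$. The observations are $X^j_{k\Delta}$, with $1\le j\le N$ and $0\le k\le n$. We set $n_1=\lfloor(1-\kappa/4)n\rfloor$.

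Constants $c,C,C_0,\dots$ are positive and depend only on $\beta,R,\kappa$ and on any other constants fixed in the statement at hand. We write $Z=\OP(r)$ if for each $\varepsilon>0$ there is $C_\varepsilon$ such that $\P(|Z|>C_\varepsilon r)\le\varepsilon$ for all $N,n\ge C_\varepsilon$, uniformly over the pairs $(a,b)$ and tuning parameters considered. We call $r=r_{N,n}$ a \emph{lower bound} for a functional $\vartheta$ over a class if there are $c$ and $n_0$ such that
\[
\inf_{\w\vartheta}\ \sup_{(a,b)}\ \P\big(|\w\vartheta-\vartheta|\ge c\,r\big)\ge\tfrac14
\qquad\text{for all } n\ge n_0,\ 1\le N\le e^n .
\]
The infimum is over all estimators and the supremum is over the class.

\subsection{Estimators of the square of the diffusion coefficient}

Half of the paths are used for a pilot estimator and the other half for the final one. As this affects only constants, we write $N$ for the size of each half. An estimator is set to $0$ whenever its definition fails.

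\paragraph{The pilot.} Let $k_j$ be the first index $k\le n_1$ with $X^j_{k\Delta}\ge\xs$. Summing over the paths for which it exists, set
\[
\w s^{\,2}=\Delta^2+\frac1{N\Delta}\sum_j\big(X^j_{(k_j+2)\Delta}-2X^j_{(k_j+1)\Delta}+X^j_{k_j\Delta}\big)^2 .
\]

\paragraph{Bandwidths above the step size.} Let $Q=Q(\beta)$ be the integer given by Lemma~\ref{lem:reg}. Let $c_1,\dots,c_Q$ solve the Vandermonde system $\sum_lc_ll^i=\frac12\one_{i=1}$, $1\le i\le Q$. The responses are
\[
U^j_k=\frac1\Delta\sum_{l=1}^Qc_l\big(X^j_{(k+2l)\Delta}-2X^j_{(k+l)\Delta}+X^j_{k\Delta}\big)^2 .
\]
Second differences are used because the drift dominates first differences where $\sigma$ is small. For $h>0$, let $J_r=\xs+h[2r,2r+1]$, $0\le r\le D$. We define $\w a_h=\w P(\xs)$, where $\w P$ is the polynomial of degree at most $D$ such that
\[
\sum_{j\le N}\sum_{k\le n_1}\one_{J_r}(X^j_{k\Delta})\big(U^j_k-\w P(X^j_{k\Delta})\big)=0,\qquad 0\le r\le D .
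\]

\paragraph{Bandwidths below the step size.} Fix $K\ge1$, and put
\[
m=\lceil K(\beta+3)\log n\rceil,\qquad M=5m,\qquad w(t)=t^{m-1}e^{-t}/(m-1)! .
\]
Let $g$ be a smooth probability density supported in $[0,1]$. Let $g_r$ be its affine image on $J_r$, and $G_r$ the distribution function of $g_r$. For functions $A$ and $B$, set
\[
Z^j_{k,r}(A,B)=\sum_{l=1}^M\Big[w'(l)\,G_r+\Delta\,w(l)\Big(\tfrac12(Ag_r)'+Bg_r\Big)\Big]\big(X^j_{(k+l)\Delta}\big).
\]
For $H>0$ and $|i|\le M$, let $S_{i,r}(A,B)$ be the average of $Z^j_{k,r}(A,B)$ over the pairs $(j,k)$ with $k\le n_1$ and $X^j_{k\Delta}\in I_i:=\xs+H[i,i+1)$. Let $(\w A,\w B)$ minimize $\max_{i,r}|S_{i,r}|$ over pairs of polynomials of degree at most $D$. This is a linear program. We define $\widetilde a_{h,H}=\w A(\xs)$.

\section{Estimation of the diffusion coefficient}\label{sec:sigma}

The stochastic error of the first estimator decreases with the local size of $\sigma$.

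\begin{prop}\label{prop:first}
Under Assumption~\ref{ass}, there are constants $C_2\ge2$ and $c$ such that, for $C_2\ell(\xs)\le h\le c$,
\[
\w a_h-a(\xs)=\OP\Big(h^\beta+\frac{(\sst+h)^2}{\sqrt{Nnh}}\Big).
\]
\end{prop}

Put $h_1(s)=(s^4/(Nn))^{1/(2\beta+1)}$. With a large enough constant $C_3$, define
\[
\w h=C_3\max\big\{\Delta,\ \w s\sqrt\Delta,\ \w s\wedge h_1(\w s)\big\},\qquad
\w\sigma=\big(\w a_{\w h}\vee0\big)^{1/2}.
\]

\begin{theo}\label{thm:sigma}
Let
\[
\rho=(Nn)^{-\beta/(2\beta+1)}+N^{-1/4}n^{-1}+n^{-\beta/2}.
\]
Then $\w\sigma-\sigma(\xs)=\OP(\rho)$ over $\Theta$, and $\rho$ is a lower bound for $\sigma(\xs)$ over $\Theta$. Over $\Theta(\Delta)$, both statements hold with $N^{-1/4}n^{-1}+n^{-\beta/2}$ in place of $\rho$.
\end{theo}

If $\beta\le7/2$, the rate improves with $N$ until $N\asymp n^{\beta-1/2}$ and then stays at $n^{-\beta/2}$. If $\beta>7/2$, the middle term is the largest in the range
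\[
n^{(4\beta+4)/(2\beta-1)}\le N\le n^{2\beta-4}.
\]
The middle term is parametric. It measures the difficulty of telling $a(x)\approx(x-\xs)^2$ from the same function plus a small constant. The last term comes from a bump of $a$ that every path crosses between two consecutive observation times. In each lower bound the two hypotheses have the same constant drift, so the difficulty does not come from estimating $b$.

\section{Estimation of the square of the diffusion coefficient}\label{sec:a}

A given error on $\sigma$ near a zero is a much smaller error on $\sigma^2$. For this target it becomes useful to work below the step size at points where the noise dominates the drift.

\begin{prop}\label{prop:second}
Fix $K\ge1$ and $C'\ge C_2$. Under Assumption~\ref{ass}, suppose that
\begin{gather*}
\sigma(\xs)\ge4R\sqrt\Delta,\qquad C_2\ell(\xs)\le H\le C'\ell(\xs),\\
n^{-K}\le h\le\sst\sqrt\Delta,\qquad C'h^{2\beta+3}\ge\frac{\sst^6\log^4n}{Nn^2}.
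\end{gather*}
Then $\widetilde a_{h,H}-a(\xs)=\OP(h^\beta)$.
\end{prop}

Put $h_2(s)=(s^6/(Nn^2))^{1/(2\beta+3)}$ and $\bar h_2(s)=h_2(s)(\log n)^{4/(2\beta+3)}$. Define
\[
\psi(s)=\Big(\frac{s^4}{Nn}\Big)^{\frac\beta{2\beta+1}}+\Big(\frac{s^6}{Nn^2}\Big)^{\frac\beta{2\beta+3}}+\Big(\frac{s^3}{Nn}\Big)^{\frac12}+n^{-\beta},
\]
and let $\bar\psi(s)$ be the same sum with its second term replaced by $\bar h_2(s)^\beta$. To combine the two estimators, take $K=1$, a small constant $c_*$, a large constant $C_4$, and
\[
h=\Delta\vee\big[\w s\wedge\big(h_1(\w s)\vee\bar h_2(\w s)\big)\big].
\]
Set $\w a=\w a_{C_4h}$ if $h\ge c_*\w s\sqrt\Delta$. Otherwise set $\w a=\widetilde a_{h,H}$ with $H=C_4\w s\sqrt\Delta$.

\begin{theo}\label{thm:a}
We have $\w a-a(\xs)=\OP(\bar\psi(\sst))$ over $\Theta$. For every $s\in[\Delta,1]$, $\psi(s)$ is a lower bound for $a(\xs)$ over $\Theta(s)$, with constants that do not depend on $s$.
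\end{theo}

Since $\bar\psi$ is increasing, $\w a$ is optimal over all the classes $\Theta(s)$ at once, up to the logarithm in the second term. The value $s=1$ also gives the rate over $\Theta$.

Let $\Theta^+$ be the subset of $\Theta$ where $\inf\sigma\ge1/20$.

\begin{coro}\label{cor:ell}
Fix $K\ge1$ and let $N\le n^K$. Over $\Theta^+$, both $\sigma(\xs)$ and $a(\xs)$ can be estimated with error $\OP(h_1(1)^\beta+\bar h_2(1)^\beta)$, and $h_1(1)^\beta+h_2(1)^\beta$ is a lower bound. Hence, for $N\asymp n^\nu$ with $\nu>0$, the minimax rates over $\Theta$ and $\Theta^+$ have the same exponent if and only if
\[
\nu\le\min\Big\{\beta-\frac12,\ \frac{4\beta+4}{2\beta-1}\Big\}\quad\text{for }\sigma(\xs),
\qquad\qquad \nu\le2\beta+1\quad\text{for }\sigma^2(\xs).
\]
\end{coro}

The first threshold never exceeds $3$. So for $\nu>3$, no amount of smoothness makes up for the lack of ellipticity when $\sigma$ is estimated.

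\section{Conclusion}\label{sec:concl}

For pointwise estimation at a visited point, ellipticity can be dropped at no cost in rate when $N$ is moderate, in particular when $N\propto n$. For large $N$ it decides whether more paths can replace a finer time grid. Under ellipticity they can. Without it, an error $n^{-\beta/2}$ on $\sigma$ persists up to $N=e^n$.

Several questions remain. We have not removed the logarithm from the second term of $\bar\psi$. The estimators depend on $(\beta,R,\kappa)$. We have not treated integrated losses, for which the degenerate terms may be different. Finally, Assumption~\ref{ass} excludes boundaries at which $\sigma$ vanishes like a square root.

\section{Proofs}\label{sec:proofs}

Throughout, $n$ is larger than a constant. We write $\P_x$ for the law of the process started at $x$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

\subsection{Technical results}

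We will use the following fact. If $\nu_r$ is a probability measure on $J_r$ for each $r$, and $P$ is a polynomial of degree at most $D$, then
\begin{equation}\label{eq:interp}
\sup_{[\xs,\,\xs+(2D+1)h]}|P|\le C\max_{r}\Big|\int P\,d\nu_r\Big| .
\end{equation}
Indeed, $\int P\,d\nu_r$ is the value of $P$ at some point of $J_r$. These points are $h$-separated, so Lagrange's formula applies.

\begin{lemma}\label{lem:inc}
Fix $q\ge2$ and $Q\ge1$. Under $\P_x$, for $t\le Q\Delta$,
\begin{gather*}
\Big\|\sup_{u\le2t}|X_u-x|\Big\|_q\le C\ell(x),\qquad
\Big\|\sup_{u\le2t}\Big|\int_0^u\sigma(X)\,dW\Big|\Big\|_q\le C\sqrt\Delta\,(\sigma(x)+\Delta),\\
\big\|X_{2t}-2X_t+x-\sigma(x)(W_{2t}-2W_t)\big\|_q\le C\sqrt\Delta\,\ell(x).
\end{gather*}
\end{lemma}

\begin{proof}
We have $|b|\le R$ and $|\sigma(X_u)-\sigma(x)|+|b(X_u)-b(x)|\le C|X_u-x|$. The first bound follows from the Burkholder--Davis--Gundy and Gronwall inequalities. The other two follow from the first, because the constant $b(x)$ cancels in a second difference.
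\end{proof}

The next lemma replaces the Gaussian bounds on the transition density that ellipticity would provide.

\begin{lemma}\label{lem:visit}
There are constants $\delta$, $c$, $C$ and $C_1\ge1$ such that the following holds on $\Theta$.
\begin{enumerate}
\item $\P(X_{k\Delta}>\xs)\ge c$ for some $k\le n_1$.
\item Let $J\subset[\xs-\delta/3,\xs+\delta/3]$ be an interval with $|J|\ge C_1\sup_J\ell$, and let $\mathcal N_J$ be the number of $k\le n_1$ with $X_{k\Delta}\in J$. Then $\E\mathcal N_J\ge cn|J|$ and $\E\mathcal N_J^2\le C(n|J|)^2$.
\item $\sum_{k\le n}\E(1+|X_{k\Delta}-\xs|/t)^{-2}\le Cn(t+\ell(\xs))$ for all $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a dichotomy.} Suppose that $\sigma(\xs)\le\varepsilon$ and $b(\xs)\le\varepsilon$. Before time $T$, the process $\log(\xs+\varepsilon-X_t)$ has drift at least $-C$ and diffusion coefficient at most $C$ in absolute value. It starts above $-\log2$ and equals $\log\varepsilon$ at time $T$. For small $\varepsilon$ this contradicts $\P(T\le1)\ge\kappa$. Hence $\sigma(\xs)\vee b(\xs)\ge c$.

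Put $\tilde b=b-a'/2$, and recall that $|a'|\le C\sigma$. For all small $\delta$, one of the following holds on $V=[\xs-3\delta,\xs+3\delta]\subset(0,1)$:
\[
\text{(E)}\quad a\ge c,\qquad\qquad\text{(B)}\quad b\ge c\ \text{ and }\ \tilde b\ge c .
\]
Start the process at $\xs$ and let $\tau$ be the exit time from $V$. Apply Dynkin's formula to $x-\xs$, and in case (E) also to $(x-\xs)^2$. It gives $\E\tau\le C\delta$, and shows that the exit is on the right with probability at least $1/2-C\delta$. Fix $\delta$ so small that the process exits on the right before time $\kappa/4$ with probability at least $1/4$. With probability at least $1/2$, it then stays above $\xs+2\delta$ for a time $c\le\kappa/4$. Averaging over grid times, we find a grid time $t_1\le1-\kappa/2$ with
\begin{equation}\label{eq:cross}
\P(X_{t_1}>\xs+2\delta)\ge c .
\end{equation}
This proves the first claim.

\emph{Step 2: occupation times.} We show that for every interval $J\subset[\xs-\delta,\xs+\delta]$,
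\begin{equation}\label{eq:occ}
\sup_x\E_x\int_0^2\one_J(X_t)\,dt\le C|J|,\qquad \E\int_0^{t_1}\one_J(X_t)\,dt\ge c|J| .
\end{equation}
We may assume $\inf a>0$. Indeed, the solutions with coefficient $a+\varepsilon$ converge to $X$ as $\varepsilon\to0$. They satisfy the dichotomy and \eqref{eq:cross}, with halved constants, for small $\varepsilon$, and \eqref{eq:occ} passes to the limit.

Let $\mu$ be the expected occupation density up to time $t$ under $\P_x$. Tanaka's formula gives
\[
\E_x(X_t-y)^+-(x-y)^+=\int_y^\infty b\mu+\tfrac12a(y)\mu(y).
\]
In case (E) this bounds $\mu$ on $V$. In both cases it shows that $\mu$ is locally Lipschitz, with
\begin{equation}\label{eq:flux}
\tilde b\mu-\tfrac12a\mu'=\P_x(X_t>y)-\one_{x>y}\quad\text{a.e.}
\end{equation}
In case (B), \eqref{eq:flux} forces $\mu'>0$ wherever $\mu>1/c$ in $V$. So if $\mu(y)>1/c$, then $\mu$ increases from $y$ to the right end of $V$. As $\int\mu\le2$, we get $\mu\le\max(1/c,1/\delta)$ on $[\xs-\delta,\xs+\delta]$.

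For the lower bound, take $x=0$ and $t=t_1$. By \eqref{eq:cross}, the right side of \eqref{eq:flux} is at least $c$ on $(0,\xs+2\delta]$. On that interval, $\mu'\le-c/R$ wherever $\mu\le c/(4R)$. If $\mu$ were smaller than $\min(c/(4R),c\delta/R)$ at a point of $[\xs-\delta,\xs+\delta]$, it would become negative before $\xs+2\delta$. This proves \eqref{eq:occ}.

\emph{Step 3: discrete times.} If $C_1$ is large, Lemma~\ref{lem:inc} shows that a path started in $J$ moves by less than $|J|/3$ during a time $\Delta$ with probability at least $1/2$. Let $3J$ and $J/3$ be the concentric dilations of $J$. The Markov property gives
\[
\sum_{k\le n}\P_x(X_{k\Delta}\in J)\le2n\,\E_x\int_0^2\one_{3J}(X_t)\,dt\le Cn|J|,
\]
\[
\E\mathcal N_J\ge\frac n2\,\E\int_0^{t_1}\one_{J/3}(X_t)\,dt\ge cn|J| .
\]
The first bound is uniform in $x$, so it also gives the bound on $\E\mathcal N_J^2$. It further gives $\sum_k\P(|X_{k\Delta}-\xs|\le u)\le Cn(u+\ell(\xs))$ for all $u>0$, the case $u\ge\delta/3$ being trivial. Integrating against $2t^{-1}(1+u/t)^{-3}du$ proves the third claim.
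\end{proof}

By the second claim and Chebyshev's inequality, the $N$ paths together have at least $cNn|J|$ observations in such an interval $J$, with probability at least $1-C/N$.

\begin{lemma}\label{lem:pilot}
There is $C_0$ such that $\P(\sst/C_0\le\w s\le C_0\sst)\ge1-C/N$.
\end{lemma}

\begin{proof}
Consider one path, and let $\xi=X_{k_1\Delta}$ on the event that $k_1$ exists. This event has probability at least $c$. The path hits $\xs$ during the step that ends at $k_1$. Apply Lemma~\ref{lem:inc} with $q=8$ at the first hitting time of $\xs$ after each grid time, and take the maximum over the $n$ grid times. We obtain $|\xi-\xs|\le R\Delta+\zeta$ with $\|\zeta\|_8\le Cn^{1/8}\sqrt\Delta\,\sst$. Therefore $\sigma(\xi)+\Delta$ has $L^4$ norm at most $C\sst$, and it is at least $c\sst$ with probability at least $c$.

By Lemma~\ref{lem:inc}, under $\P_x$ the variable $\Delta^2+(X_{2\Delta}-2X_\Delta+x)^2/\Delta$ has mean at least $c(\sigma(x)+\Delta)^2$ and $L^2$ norm at most $C(\sigma(x)+\Delta)^2$. By the Markov property, $\w s^{\,2}$ is an average of $N$ independent variables with mean at least $c\sst^2$ and $L^2$ norm at most $C\sst^2$. Chebyshev's inequality concludes the proof.
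\end{proof}

\begin{lemma}\label{lem:reg}
There is an integer $Q$, depending only on $\beta$, for which
\[
|\E_xU_0-a(x)|\le C\ell(x)^\beta,\qquad \E_xU_0^2\le C(\sigma(x)+\Delta)^4,\qquad x\in\R .
\]
\end{lemma}

\begin{proof}
The second bound follows from Lemma~\ref{lem:inc}. For the first, put $\ell=\ell(x)$ and $\epsilon=\Delta\ell^{\beta-2}\ge\Delta^{\beta-1}$. The process $Y_u=(X_{u\Delta}-x)/\ell$ has generator
\[
\cL=\frac{\Delta}{2\ell^2}\,a(x+\ell y)\,\partial^2+\frac\Delta\ell\,b(x+\ell y)\,\partial .
\]
Its drift and diffusion coefficient are uniformly Lipschitz and uniformly bounded at $0$. Hence $\E_y|Y_u|^q\le C(1+|y|)^q$ for bounded $u$.

Let $\bar\cL$ be obtained by replacing $a$ and $b$ with their Taylor polynomials at $x$, of degrees $D$ and $D-1$. For a polynomial $f$ with bounded degree and coefficients,
\[
|(\cL-\bar\cL)f(y)|\le C\epsilon(1+|y|)^C .
\]
Write $\bar\cL=\cL_0+\cL_1$, where $\cL_0$ is $\cL$ with its coefficients frozen at $y=0$. The operator $\cL_0$ has bounded coefficients and lowers the degree. The operator $\cL_1$ raises the degree by at most $\beta$. Its coefficients are $O(\sqrt\Delta)$, because Glaeser's inequality gives $\Delta|a'(x)|/\ell\le C\sqrt\Delta$.

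A product of $j$ such operators annihilates $f$ unless it contains at least $(j-\deg f)/(\beta+1)$ factors $\cL_1$. So the coefficients of $\bar\cL^jf$ are $O(\epsilon)$ for some $j$ depending only on $\beta$ and $\deg f$. Iterating Dynkin's formula $j$ times gives, for bounded $u$,
\[
\E_yf(Y_u)=\sum_{i<j}\frac{u^i}{i!}\bar\cL^if(y)+O\big(\epsilon(1+|y|)^C\big).
\]
Apply this on $[u,2u]$ and then on $[0,u]$. We find $\E_0(Y_{2u}-2Y_u)^2=\Pi(u)+O(\epsilon)$, where $\Pi$ is a polynomial whose degree is at most an integer $Q=Q(\beta)$. Its first coefficients are
\[
\Pi(0)=0,\qquad \Pi'(0)=2(\bar\cL y^2)(0)=2\Delta a(x)/\ell^2 .
\]
By the choice of the $c_l$, we get $\E_xU_0=a(x)+O(\epsilon\ell^2/\Delta)=a(x)+O(\ell^\beta)$.
\end{proof}

The last technical lemma bounds the information in the sample without ellipticity.

\begin{lemma}\label{lem:info}
Let $b\equiv1$ and $a_\theta=a_0+\theta f=|\Sigma_\theta|^2$ for $\theta\in[0,1]$. Here $f$ and $\Sigma_\theta:\R\to\R^2$ are smooth and bounded, with bounded derivatives. For each $x$ and $\theta$, put $\lambda=a_\theta(x)^{1/2}+\Delta$ and
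\[
\varsigma(u,y)=\lambda^{-1}\Sigma_\theta(x+u\Delta+\lambda\sqrt\Delta\,y),\qquad
F(u,y)=\lambda^{-2}f(x+u\Delta+\lambda\sqrt\Delta\,y).
\]
Suppose that for $u\in[0,1]$, with constants that do not depend on $x$, $\theta$ and $n$:
\begin{enumerate}
\item $\varsigma(u,0)$ and each $\partial_y^i\varsigma$, $i\ge1$, are bounded, and $\int_0^1|\varsigma(u,0)|^2du\ge c$;
\item $|\partial_y^iF(u,y)|\le\mathcal E(x)(1+|y|)$ for $i=0,1,2$ and some function $\mathcal E$.
\end{enumerate}
Then the total variation distance between the laws of the sample at $\theta=0$ and $\theta=1$ is at most
\[
C\sup_\theta\Big(N\sum_{k<n}\E^\theta\mathcal E(X_{k\Delta})^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Under $\P_x$, the process $Y_u=(X_{u\Delta}-x-u\Delta)/(\lambda\sqrt\Delta)$ has the law of the solution of $dY=\varsigma(u,Y)\cdot d\mathbf W$, $Y_0=0$, with $\mathbf W$ a planar Brownian motion. Let $\mathcal J_u$ and $\mathcal J'_u$ be the first two derivatives of its flow from time $u$ to time $1$, evaluated at $Y_u$. Keep $\lambda$ fixed while differentiating in $\theta$. For $\phi\in C_b^\infty$, Duhamel's formula gives
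\begin{equation}\label{eq:duh}
\partial_\theta\E\phi(Y_1)=\frac12\int_0^1\E\Big[F(u,Y_u)\big(\phi''(Y_1)\mathcal J_u^2+\phi'(Y_1)\mathcal J'_u\big)\Big]du .
\end{equation}

The Malliavin variance of $Y_1$ is at least $\langle Y\rangle_1\inf_u\mathcal J_u^2$. The factor $\inf_u\mathcal J_u^2$ has bounded negative moments, since $\partial_y\varsigma$ is bounded. By the first condition, $\langle Y\rangle_1^{1/2}\ge c-C\sup_u|Y_u|$. So for small $t$, the exponential martingale inequality gives
\[
\P(\langle Y\rangle_1\le t)\le\P\big(\langle Y\rangle_1\le t,\ \sup_u|Y_u|\ge c\big)\le2e^{-c/t}.
\]
Thus the inverse Malliavin variance has uniformly bounded moments. The Malliavin--Sobolev norms of $Y_u$, $\mathcal J_u$ and $\mathcal J_u'$ are uniformly bounded too.

Under these conditions, the integration by parts formula \cite[Proposition 2.1.4]{Nu} states that, for $i=1,2$ and smooth functionals $G$,
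\[
\E[\phi^{(i)}(Y_1)G]=\E[\phi(Y_1)H_i(G)],\qquad \|H_i(G)\|_2\le C\|G\|_{\mathbb D^{2,4}} .
\]
Apply it in \eqref{eq:duh}, after subtracting from $\phi$ its mean. For the transition operator $P^\theta$ of one step, we obtain
\[
|\partial_\theta P^\theta\phi(x)|\le C\,\mathcal E(x)\,\mathrm{Var}^\theta_x\big(\phi(X_\Delta)\big)^{1/2}.
\]

Now let $\Psi\in C_b^\infty$ be a function of the sample with values in $[0,1]$. Reveal the $Nn$ observations one at a time. By the product rule, $\partial_\theta\E^\theta\Psi$ is a sum of $Nn$ terms. Each is bounded by the last display, with $\phi$ the conditional expectation of $\Psi$ viewed as a function of the next observation. The expected conditional variances add up to $\mathrm{Var}\,\Psi\le1$. We conclude by the Cauchy--Schwarz inequality and integration in $\theta$.
\end{proof}

\subsection{Pairs of hypotheses}

\begin{lemma}\label{lem:pairs}
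Let $s\in[\Delta,1]$. In each case below, $\Theta(s)$ contains pairs $(a_0,b_0)$ and $(a_1,b_1)$ with $a_1(\xs)-a_0(\xs)\ge c\,d$, under which the laws of the sample are at total variation distance at most $1/2$.
\begin{enumerate}
\item[(a)] $d=h_1(s)^\beta$, if $\Delta\vee s\sqrt\Delta\le h_1(s)\le s$.
\item[(b)] $d=(s^3/(Nn))^{1/2}$. If $s=\Delta$, one can take $a_0(\xs)=0$.
\item[(c)] $d=\Delta^\beta$ with $a_0(\xs)=0$, if $N\le e^n$.
\item[(d)] $d=h_2(s)^\beta$, if $s\ge\sqrt\Delta$ and $h_2(s)\le s\sqrt\Delta$.
\end{enumerate}
In cases (a) and (d), both diffusion coefficients are at least $s/20$ everywhere.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$ be a small constant. All the models below have $b\ge0.99$ and $a\le1/40$. Chebyshev's inequality then gives $\P(X_{3/4}\ge\xs)\ge1/2$, so the second condition of Assumption~\ref{ass} holds. Let $\chi$ be smooth and supported in $[-1/16,1/16]$, with $0\le\chi\le\chi(0)=1$.

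\medskip\noindent\emph{Case (a).} Let $h=h_1(s)$, $b\equiv1$, and
\[
a_\theta(x)=(s/10)^2+\theta\varepsilon h^\beta\chi\big((x-\xs)/h\big).
\]
Since $h^\beta\le s^2$, these models belong to $\Theta(s)$. Since $h\ge\Delta\vee s\sqrt\Delta$, Lemma~\ref{lem:info} applies with $\Sigma_\theta=(\sqrt{a_\theta},0)$ and
\[
\mathcal E(x)=C\varepsilon h^\beta s^{-2}(1+|x-\xs|/h)^{-1}.
\]
By Lemma~\ref{lem:visit}, the distance is at most $C\varepsilon(Nnh^{2\beta+1}/s^4)^{1/2}=C\varepsilon$.

\medskip\noindent\emph{Case (b).} Note that $d\le s^2$. Let $\alpha_0=0$ if $s=\Delta$, and $\alpha_0=(s/10)^2$ otherwise. Fix $c'>0$ with $\|(c'\tanh)^2\|_{C^\beta}\le1/100$. Take $b\equiv1$ and
\[
\Sigma_\theta(x)=\big(c'\tanh(x-\xs),\ (\alpha_0+\theta\varepsilon d)^{1/2}\big),
\]
so that $f\equiv\varepsilon d$. The first condition of Lemma~\ref{lem:info} holds because
\[
\int_0^1\tanh^2(z+u\Delta)\,du\ge c(\tanh^2z+\Delta^2),\qquad z\in\R .
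\]
The second holds with $\mathcal E(x)=C\varepsilon d/(s^2+\tanh^2(x-\xs))$. By Lemma~\ref{lem:visit} with $t=s$, the distance is at most $C\varepsilon d(Nn/s^3)^{1/2}=C\varepsilon$.

\medskip\noindent\emph{Case (c).} Let $2k+1$ be the largest odd integer not exceeding $n$. Both models have the constant drift $v=n/(2k+1)\in[1,4/3]$. With $h=v\Delta$, we have $\xs=(k+\frac12)h$. Set
\[
a_1(x)=\varepsilon h^\beta\chi^2\big((x-\xs)/h\big),\qquad a_0(x)=a_1(x-h/8).
\]
Both models belong to $\Theta(\Delta)$, and $a_0(\xs)=0$.

Let $X$ be the solution with coefficient $a_1$. Define $X'_t=vt$ for $t\le\Delta/8$, and $X'_t=h/8+X_{t-\Delta/8}$ afterwards. Then $X'$ is a solution with coefficient $a_0$. Both processes equal $vt$ up to time $k\Delta$. Let $\tau$ be the time at which $X$ reaches $\xs+h/16$. After $\tau$, the process $X$ moves with constant speed $v$, so $X'_t=X_t$ for $t\ge\tau+\Delta/8$. The two discrete paths therefore coincide unless $\tau>(k+\frac78)\Delta$.

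In that event, the martingale $X_t-vt$ is below $-5h/16$ at time $(k+\frac78)\Delta$, while its bracket is at most $\varepsilon h^\beta\Delta$. This has probability at most $e^{-cn/\varepsilon}$. The distance is thus at most $Ne^{-cn/\varepsilon}\le1/2$.

\medskip\noindent\emph{Case (d).} Let $h=h_2(s)$, $\sigma_0=s/10$ and $\mathfrak r=\varepsilon h^\beta/s^2$. Take a smooth $\chi_0$ supported in $[-1,1]$, with $\chi_0(0)=1$ and $\int\chi_0=0$. Put $\varrho(x)=\mathfrak r\chi_0((x-\xs)/h)$ and
\[
(a_0,b_0)=(\sigma_0^2,1),\qquad a_1=\frac{\sigma_0^2}{1-\varrho},\qquad b_1=\frac{a_1}{\sigma_0^2}+\frac{a_1'}2 .
\]
Since $h\le s\sqrt\Delta\le s^2$, we have $\|a_1-a_0\|_{C^\beta}+\|b_1-1\|_{C^{\beta-1}}\le C\varepsilon$. So both models belong to $\Theta(s)$.

Measure time in units of $\Delta$, and space from $\xs$ in units of $\lambda=\sigma_0\sqrt\Delta$. Put $\eta=h/\lambda\le10$, $v=\Delta/\lambda\le10$ and $\mathsf D=\partial-v$. The one-step transition densities are $p_i(x,y)=e^{v(y-x)}e^{-\mathcal H_i/2}(x,y)$, where
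\[
\mathcal H_0=\mathsf D^*\mathsf D=\mathsf D\mathsf D^*,\qquad \mathcal H_1=\mathsf D^*(1-\varrho)^{-1}\mathsf D
\]
are nonnegative operators on $L^2(\R)$. For $z=\omega^2-v^2$ with $\Re\omega>v$, the resolvent $\mathcal R=(z+\mathcal H_0)^{-1}$ has kernel $e^{-\omega|x-y|}/(2\omega)$. Since $\mathsf D\mathcal R\mathsf D^*=1-z\mathcal R$, the resolvent identity gives
\begin{equation}\label{eq:wood}
\big[(z+\mathcal H_1)^{-1}-\mathcal R\big](x,y)=-\sum_{j\ge0}\int f_x\,\varrho\,(z\mathcal R\varrho)^jf_y,\qquad f_y=\mathsf D\mathcal R(\cdot,y).
\end{equation}

Put $\mathsf d=|x|+|y|$, and use the contour $\omega=\mathsf d+v+1+t(1\pm2\mathrm i)$, $t\ge0$. On it, $z\mathcal R\varrho$ has norm at most $C\mathfrak r\le1/2$ on $L^2$ and on $L^\infty$, so the series converges. On $[-\eta,\eta]$ we have $|f_y|\le e^{-|y|\Re\omega+10|\omega|}$. If $|y|>\eta$, then $|f_y'|=|\omega||f_y|$ there.

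Let $\iota(x)=\one_{|x|\le\eta}$. Using $\int\varrho=0$ when $\iota(x)=\iota(y)=0$, we bound the term $j=0$ of \eqref{eq:wood} by
\[
C\mathfrak r\big(\eta^2+\eta\,\iota(x)+\eta\,\iota(y)\big)e^{-\mathsf d\Re\omega+C|\omega|}.
\]
The kernel of $z\mathcal R$ is bounded by $|\omega|$, so the other terms add up to at most $C\mathfrak r^2\eta^2e^{-\mathsf d\Re\omega+C|\omega|}$. Integrate against $e^{z/2}dz/(2\pi\mathrm i)$, and note that
\[
\Re(\omega^2/2-\mathsf d\omega)=-\mathsf d^2/2+\big[(v+1+t)^2-4t^2\big]/2 .
\]
We obtain
\begin{equation}\label{eq:dp}
|p_1-p_0|(x,y)\le C\mathfrak r\big(\eta^2+\eta\,\iota(x)+\eta\,\iota(y)\big)e^{-\mathsf d^2/2+C\mathsf d}.
\end{equation}

Since $p_0\ge ce^{-\mathsf d^2/2-C\mathsf d}$, the Kullback divergence of one step from $x$ is at most
\[
\int\frac{(p_1-p_0)^2}{p_0}(x,y)\,dy\le C\mathfrak r^2\big(\eta^3+\eta^2\iota(x)\big)e^{-x^2/4}.
\]
Let $Y_k$ be the rescaled observations under $(a_1,b_1)$. We have $\iota(Y_0)=0$, and \eqref{eq:dp} gives $\E\iota(Y_k)\le C\eta\,\E e^{-Y_{k-1}^2/4}$. By Lemma~\ref{lem:visit}, $\sum_k\E e^{-Y_k^2/4}\le Cn\lambda$. The divergence of the whole sample is therefore at most
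\[
CNn\lambda\,\mathfrak r^2\eta^3\le C\varepsilon^2Nn^2h^{2\beta+3}/s^6=C\varepsilon^2 .
\]
Pinsker's inequality ends the proof.
\end{proof}

For such a pair, any estimator of a functional errs by at least half the difference of its two values, with probability at least $1/4$ under one of the two laws.

\subsection{Proofs of Section~\ref{sec:sigma}}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Take $C_2=2C_1$. On each $J_r$ we have $\ell\le\ell(\xs)+C\sqrt\Delta\,h\le h/C_1$, so Lemma~\ref{lem:visit} applies. With probability at least $1-C/N$, each $J_r$ contains at least $cNnh$ observations. By \eqref{eq:interp}, $\w P$ is then well defined.

Let $P$ be the Taylor polynomial of $a$ at $\xs$. By Lemma~\ref{lem:reg}, when $X^j_{k\Delta}\in J_r$,
\[
U^j_k=P(X^j_{k\Delta})+O(h^\beta)+\xi^j_k .
\]
Given the past at time $k\Delta$, the variable $\xi^j_k$ is centered, with variance at most $C(\sst+h)^4$. The variables $\one_{J_r}(X^j_{k\Delta})\xi^j_k$ are orthogonal for distinct paths, and for indices $k$ at distance at least $2Q$. Their sum therefore has second moment at most $CNnh(\sst+h)^4$. Divide by the number of observations in $J_r$, and apply \eqref{eq:interp} to $\w P-P$.
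\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sigma}]
\emph{Upper bound.} Condition on the first half of the sample, on the event of Lemma~\ref{lem:pilot}. If $C_3$ is large, then $C_2\ell(\xs)\le\w h\le C\sst$, and $\w h\to0$ uniformly as $n\to\infty$. Proposition~\ref{prop:first} gives $\w a_{\w h}-a(\xs)=\OP(e)$, where
\[
e=\w h^\beta+\frac{\sst^2}{(Nn\w h)^{1/2}}
\le C\Big[\Delta^\beta+(\sst\sqrt\Delta)^\beta+h_1(\sst)^\beta+\Big(\frac{\sst^3}{Nn}\Big)^{1/2}\Big].
\]
If $\sigma(\xs)\le\Delta$, then $\w h\asymp\Delta$ and $e\le C(\Delta^\beta+\Delta^2/\sqrt N)$. The error on $\sigma$ is then $\OP(\sqrt e)=\OP(n^{-\beta/2}+N^{-1/4}n^{-1})$.

If $\sigma(\xs)>\Delta$, the error on $\sigma$ is $\OP(e/\sst)$. As $\Delta\le\sst\le\sqrt R$ and $\beta\ge2$,
\[
e/\sst\le C\big[\Delta^{\beta-1}+\Delta^{\beta/2}+(Nn)^{-\beta/(2\beta+1)}+(Nn)^{-1/2}\big]\le C\rho .
\]

\emph{Lower bound.} Use cases (b) and (c) of Lemma~\ref{lem:pairs} with $s=\Delta$. Since $a_0(\xs)=0$, the two values of $\sigma(\xs)$ differ by at least $cN^{-1/4}n^{-1}$ and $cn^{-\beta/2}$ respectively. This proves the claim over $\Theta(\Delta)$. If the first term of $\rho$ is the largest, then $\sqrt\Delta\le h_1(1)\le1$, and case (a) applies with $s=1$.
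\end{proof}

\subsection{Proofs of Section~\ref{sec:a}}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
\emph{Step 1: rescaling and localization.} Here $\sst=\sigma(\xs)$. Measure time in units of $\Delta$, and space from $\xs$ in units of $\lambda=\sst\sqrt\Delta$. Thus $a$ and $A$ are divided by $\sst^2$, while $b$ and $B$ are multiplied by $\Delta/\lambda$. We keep the same letters. The statistics $Z^j_{k,r}$ are unchanged, with $\Delta$ replaced by $1$. Put
\[
\eta=h/\lambda\le1,\qquad e=h^\beta/\sst^2\le\Delta,\qquad v=b(0)\in[-\tfrac14,\tfrac14].
\]
The cells $I_i$ now have lengths between $1$ and $C$. We write $\|\cdot\|$ for the supremum norm on $\mathcal W=[0,(2D+1)\eta]$.

We have $a(0)=1$. On $|y|\le2n^{1/8}$, Glaeser's inequality gives $|a'|\le C\sqrt\Delta$, and also $|a''|+|b'|\le C\Delta$. Using a cutoff, modify the coefficients outside $|y|\le n^{1/8}$ so that
\begin{equation}\label{eq:loc}
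\|a-1\|_{C^2}+\|b-v\|_{C^1}\le Cn^{-3/8}.
\end{equation}
From a starting point $|x|\le CM$, the modified and the original processes agree up to time $M$, except with probability $O(e^{-n^{1/5}})$. The variables $Z^j_{k,r}(A,B)$ are bounded by $n^C(1+\|A\|+\|B\|)$. We may therefore compute their conditional moments with the modified process. Let $\cL$, $P_t$ and $p_t$ be its generator, semigroup and transition density.

\emph{Step 2: the estimating equation is almost unbiased.} Let $\Phi_r(x;A,B)=\E_xZ_{0,r}(A,B)$ and $\tilde b=b-a'/2$. Since $\cL G_r=\frac12(ag_r)'+\tilde bg_r$,
\[
\Phi_r(x;a,\tilde b)=\sum_{l=1}^M\phi(l),\qquad \phi(t)=\frac d{dt}\big[w(t)P_tG_r(x)\big]\one_{t>0}.
\]
The Fourier transform of $\phi$ at frequency $\xi$ is $\mathrm i\xi\,(1+\mathrm i\xi-\cL)^{-m}G_r(x)$.

For $\Re z>0$, the operator $\mathcal R=(z-\frac12\partial^2)^{-1}$ has kernel $e^{-\sqrt{2z}|x-y|}/\sqrt{2z}$. On bounded continuous functions, the norms of $\mathcal R$, $\partial\mathcal R$ and $\frac12\partial^2\mathcal R$ are thus at most $\sqrt2/|z|$, $2/\sqrt{|z|}$ and $3$. For $|z|\ge2\pi$, \eqref{eq:loc} shows that $(\cL-\frac12\partial^2)\mathcal R$ has norm at most $1/4$. Hence $(z-\cL)^{-1}$ has norm at most $2/|z|$. Poisson's summation formula now gives
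\[
\Big|\sum_{l\ge1}\phi(l)\Big|\le\sum_{j\ne0}2\pi|j|\,(\pi|j|)^{-m}\le C\exp(-m).
\]
The terms with $l>M$ contribute at most $C\eta^{-2}\exp(-m)$, by the tail bound of the gamma law. By the choice of $m$ and because $h\ge n^{-K}$,
\begin{equation}\label{eq:alias}
|\Phi_r(x;a,\tilde b)|\le Ce/m .
\end{equation}
Put $\cK(x,y)=\sum_{l\le M}w(l)p_l(x,y)$. An integration by parts gives
\begin{equation}\label{eq:lin}
\Phi_r(x;A,B)=\Phi_r(x;a,\tilde b)+\int\Big[(B-\tilde b)\,\cK(x,\cdot)-\tfrac12(A-a)\,\partial_y\cK(x,\cdot)\Big]g_r .
\end{equation}

\emph{Step 3: the kernel.} Let $\varphi_t$ be the centered Gaussian density with variance $t$. For $|x|,|y|\le CM$ and $1\le t\le M$, we claim that
\begin{equation}\label{eq:dens}
\big|\partial_y^i\big[p_t(x,y)-\varphi_t(y-x-vt)\big]\big|\le n^{-1/4},\qquad i=0,1.
\end{equation}
Let $\Lambda(y)=\int_0^ya^{-1/2}$. The image of the process by $\Lambda$ has unit diffusion coefficient and a drift $\mu$ with $\|\mu-v\|_{C^1}\le Cn^{-3/8}$. By Girsanov's theorem, as in~\cite{DF},
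\[
p_t(x,y)=a(y)^{-1/2}\exp\Big(\int_{\Lambda(x)}^{\Lambda(y)}\mu-\frac{v^2t}2\Big)\,q_t\big(\Lambda(x),\Lambda(y)\big).
\]
Here $q_t$ is the heat kernel of $\frac12\partial^2-\mathcal V$, with $\mathcal V=\frac12(\mu^2-v^2+\mu')=O(n^{-3/8})$. We have $q_u(z,z')\le2\varphi_u(z'-z)$ for $u\le M$, and
\[
\int\varphi_u(\zeta-z)\,|\varphi'_{t-u}(z'-\zeta)|\,d\zeta\le\varphi_t(z'-z)\Big(\frac{|z'-z|}t+\frac1{\sqrt{t-u}}\Big).
\]
Duhamel's formula then bounds $q_t(z,z')-\varphi_t(z'-z)$ and its derivative in $z'$ by $CMn^{-3/8}\varphi_t(z'-z)$. The other factors produce relative errors $O(M^Cn^{-3/8})$. This proves \eqref{eq:dens}.

So $\cK$ and $\partial_y\cK$ are within $Cn^{-1/4}$ of $\cK_0(y-x)$ and $\cK_0'(y-x)$, where
\[
\cK_0(u)=\sum_{l\le M}w(l)\varphi_l(u-vl).
\]
The gamma density $w$ has mean and variance $m$. Hence $\cK_0$ has mass $1+o(1)$, its second moment about $vm$ is at most $Cm$, and
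\[
\|\cK_0^{(i)}\|_\infty\le Cm^{-(i+1)/2},\qquad i=0,1,2 .
\]
It follows that $\cK_0$ exceeds $2c/\sqrt m$ at a point within $C\sqrt m$ of $vm$. On each side of this point it falls to $c/\sqrt m$ within distance $C\sqrt m$. The mean value theorem gives points $u_\pm\in[-M,M]$ with
\begin{equation}\label{eq:upm}
\cK_0(u_\pm)\asymp m^{-1/2},\qquad \pm\cK_0'(u_\pm)\asymp m^{-1}.
\end{equation}

\emph{Step 4: the noise.} The conditions on $h$ imply $N\ge cn^{3/2}$. By Lemma~\ref{lem:visit}, each cell $I_i$ contains at least $cNn\lambda$ observations, with probability at least $1-CM/N$. Let $\nu_i$ be their empirical law, and write
\[
S_{i,r}(A,B)=\int\Phi_r(x;A,B)\,\nu_i(dx)+\Xi_{i,r}(A,B).
\]
For polynomials $A$ and $B$, the function $\frac12(Ag_r)'+Bg_r$ is bounded by $C\eta^{-2}(\|A\|+\|B\|)$, and its support has length $\eta$. By \eqref{eq:dens},
\[
\E_xZ_{0,r}(A,B)^2\le C\eta^{-3}(1+\|A\|+\|B\|)^2 .
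\]
The conditionally centered variables are orthogonal for distinct paths and for lags at least $M$. There are $O(m)$ pairs $(i,r)$, and each $\Xi_{i,r}$ is an affine function on a space of fixed dimension. Summing second moments over the pairs and over a basis, we get
\begin{equation}\label{eq:noise}
\max_{i,r}\ \sup_{A,B}\frac{|\Xi_{i,r}(A,B)|}{1+\|A\|+\|B\|}=\OP\Big(\frac m{\sqrt{Nn\lambda\eta^3}}\Big)=\OP(e/m).
\end{equation}
The last equality is the last assumption on $h$.

\emph{Step 5: conclusion.} Let $A_0$ be the Taylor polynomial of $a$ at $0$, so that $\|A_0-a\|\le Ce$. Let $B_0$ be the polynomial of degree at most $D$ with $\int(B_0-\tilde b)g_r=0$ for all $r$. By \eqref{eq:interp} and the smoothness of $\tilde b$, we have $\|B_0-\tilde b\|\le Ce/\eta$. Both polynomials are bounded by $C$ on $\mathcal W$.

By the choice of $B_0$, we may replace $\cK(x,y)$ in the first term of the integral in \eqref{eq:lin} by $\cK(x,y)-\cK(x,0)=O(\eta/m)$. Also $|\partial_y\cK|\le C/m$. With \eqref{eq:alias} and \eqref{eq:noise}, this gives
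\begin{equation}\label{eq:small}
\max_{i,r}|S_{i,r}(A_0,B_0)|=\OP(e/m).
\end{equation}
By minimality, the same bound holds at $(\w A,\w B)$.

Put $A=\w A-A_0$, $B=\w B-B_0$ and $\mathcal D=\|A\|+\sqrt m\,\|B\|$. Let $I_{i_\pm}$ be the cell containing $-u_\pm$. For $x\in I_{i_\pm}$ and $y\in\mathcal W$,
\[
\cK(x,y)=\cK_0(u_\pm)+O(m^{-1}),\qquad \partial_y\cK(x,y)=\cK_0'(u_\pm)+O(m^{-3/2}).
\]
By \eqref{eq:lin}, \eqref{eq:upm} and \eqref{eq:noise}, there are numbers $\alpha_\pm,\gamma_\pm\in[c,C]$ such that, for all $r$,
\begin{align*}
m\big[S_{i_\pm,r}(\w A,\w B)-S_{i_\pm,r}(A_0,B_0)\big]
={}&\alpha_\pm\sqrt m\int Bg_r\ \mp\ \gamma_\pm\int Ag_r\\
&+\big(O(m^{-1/2})+\OP(e)\big)\mathcal D .
\end{align*}
The left side is $\OP(e)$ by \eqref{eq:small}. Because of the opposite signs, this $2\times2$ system has a bounded inverse. With \eqref{eq:interp}, we obtain
\[
\mathcal D\le\OP(e)+\big(O(m^{-1/2})+\OP(e)\big)\mathcal D .
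\]
As $m\to\infty$ and $e\le\Delta$, it follows that $\mathcal D=\OP(e)$. In the original units, the error at $\xs$ is $\sst^2\,\OP(e)=\OP(h^\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:a}]
\emph{Upper bound.} Work conditionally on the event of Lemma~\ref{lem:pilot}. Take $c_*=1/(4RC_0)$, and then $C_4$ large.

Suppose first that $h\ge c_*\w s\sqrt\Delta$. Then $C_2\ell(\xs)\le C_4h\le C\sst$. Proposition~\ref{prop:first} gives an error of order
\[
h^\beta+\frac{\sst^2}{\sqrt{Nnh}}\le C\Big[\Delta^\beta+h_1(\sst)^\beta+\bar h_2(\sst)^\beta+\frac{\sst^2}{\sqrt{Nn(\sst\wedge h_1(\sst))}}\Big]\le C\bar\psi(\sst).
\]
Otherwise $\Delta\le h<c_*\w s\sqrt\Delta$. This implies $\sigma(\xs)\ge4R\sqrt\Delta$, $h\le\sst\sqrt\Delta$ and $h\ge\bar h_2(\w s)$. Proposition~\ref{prop:second} applies with $K=1$, and gives an error of order $h^\beta\le C\bar\psi(\sst)$.

\emph{Lower bound.} It is enough to treat the largest of the four terms of $\psi(s)$. The third and fourth are covered by cases (b) and (c) of Lemma~\ref{lem:pairs}. For the others, we use the identities
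\begin{equation}\label{eq:hh}
h_2^{2\beta+3}=h_1^{2\beta+1}s^2\Delta,\qquad h_1^\beta=s^2/\sqrt{Nnh_1}.
\end{equation}
If the first term is the largest, they give $\Delta\vee s\sqrt\Delta\le h_1\le s$, and case (a) applies. If the second is the largest, they give $\Delta\le h_2\le s\sqrt\Delta$, and case (d) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ell}]
On $\Theta^+$ we have $\sst\asymp1$, and estimating $\sigma(\xs)$ is equivalent to estimating $a(\xs)$. Let $h=h_1(1)\vee\bar h_2(1)$, which is at least $n^{-K}$. If $h\ge\sqrt\Delta/20$, apply Proposition~\ref{prop:first} with bandwidth $Ch$. Otherwise apply Proposition~\ref{prop:second} with $H=C\sqrt\Delta$. In both cases the error is $\OP(h^\beta)$.

For the lower bound, take $s=1$ in Lemma~\ref{lem:pairs}. By \eqref{eq:hh}, case (a) applies if $h_1(1)\ge h_2(1)$, and case (d) applies otherwise.

It remains to compare exponents when $N\asymp n^\nu$. If $\nu>\beta-\frac12$, the rate over $\Theta^+$ is polynomially smaller than $n^{-\beta/2}$. If $\nu\le\beta-\frac12$, it has the exponent of $h_1(1)^\beta$, which is at least of order $n^{-\beta/2}$. This term is at least of order $N^{-1/4}n^{-1}$ if and only if $\nu\le(4\beta+4)/(2\beta-1)$. With Theorem~\ref{thm:sigma}, this proves the claim for $\sigma$. For $\sigma^2$, Theorem~\ref{thm:a} adds only the term $n^{-\beta}$, which dominates polynomially if and only if $\nu>2\beta+1$.
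\end{proof}

\end{document}
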